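# One Value Division for Many Least Cores of a Supermodular Game

Claude

*Autonomous unpublished manuscript*

## Abstract

The strong and weak least cores maximize two different safety margins, and a value division that is optimal for one can be poor for the other. In this paper, we ask how well a single division can serve many margins at once. For every supermodular game with $n$ players and every ranking of its coalitions, we show that some division is within a factor $\ln n+O(\log\log n)$ of optimal for all margins that respect the ranking. The leading constant is best possible, and without supermodularity the factor can be linear in $n$. The worst-case factor is $\Theta(\log n)$ for nondecreasing functions of the coalition size, and $\Theta(\sqrt{\log n})$ for the powers $|S|^\alpha$ with $0\le\alpha\le1$. These are existence results. For induced subgraph games on hypergraphs and nondecreasing concave functions of the size, we also attain the optimal order $O(\log n)$ in polynomial time.

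## Introduction

A manager who divides the profit of a joint project rarely knows exactly what each group of participants could earn alone. It is therefore prudent to pay every group somewhat more than its estimated value. The *strong least core* maximizes a safety margin that is the same for all groups, whereas the *weak least core* maximizes a margin proportional to the size of the group (Shapley and Shubik 1966). Hatano and Yoshida (2017) characterized both for supermodular games and computed them for the induced subgraph game and the airport game.

The right margin depends on the errors in the estimates. A common error suggests a constant margin, a systematic error per player suggests $|S|$, and independent errors per player suggest $\sqrt{|S|}$. The manager may know that larger groups are harder to evaluate without knowing by how much. A wrong guess is costly: in some games, every division in the strong least core loses a factor $\Omega(n)$ for the weak margin, and in others the reverse holds.

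In this paper, we ask whether the manager has to guess at all. We call a division *$\rho$-competitive* for a class of margins if it achieves a $1/\rho$ fraction of the optimum for each of them. We determine the best possible $\rho$ in the worst case over $n$-player supermodular games:

| Class of margins | Best possible factor |
|---|---|
| Strong and weak | $2-o(1)$ |
| Powers of the size with exponent in $[0,1]$ | $\Theta(\sqrt{\log n})$ |
| Nondecreasing functions of the size, concave or not | $\Theta(\log n)$ |
| Margins respecting a ranking (worst ranking) | $\ln n+O(\log\log n)$ |

The last row is our main result. It says that knowing only the *order* of the margins costs a factor of about $\ln n$, however large the numbers in the game are. The proof rests on a repair theorem: if some core division gives slack $t$ to a family of coalitions, then every core division can be made to give them almost as much by transferring only $O(tn\log n)$ in total. For general games with a nonempty core, the third row becomes $\Theta(n)$.

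We then turn to the two games studied by Hatano and Yoshida. Induced subgraph games on hypergraphs realize all the lower bounds in the table. For these games, we compute an $O(\log n)$-competitive division for the nondecreasing concave margins in polynomial time. For the airport game, an explicit division is $3/2$-competitive for all nondecreasing functions of the size.

## Related Work

Least cores and nucleoli with weighted excesses were studied by Derks and Haller (1999) and by Faigle, Kern, and Paulusma (2000). Li and Conitzer (2015) showed that different noise models single out different solution concepts. For supermodular games, Maggiorano, Sosso, and Stauffer (2025) gave faster combinatorial algorithms for the strong least core value and the nucleolus. These works optimize one criterion at a time. To our knowledge, simultaneous guarantees for least cores have not been studied.

Simultaneous approximation is well known in other settings (Goel and Estrin 2005; Goel and Meyerson 2006), and we borrow from it the idea of averaging solutions for geometrically spaced levels. That idea alone costs the logarithm of the range of the levels, which is not bounded in terms of $n$. Our repair theorem removes this dependence. General proximity theorems (Cook et al. 1986) do not suffice, because they involve subdeterminants of the coalition matrix, which are exponentially large. The loss from knowing only a ranking is analogous to *distortion* in voting (Procaccia and Rosenschein 2006).

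The proof of the repair theorem treats slack as a submodular complexity measure in the sense of Razborov (1992). It uses the binary carry construction that encodes weighted thresholds by sorting networks (Eén and Sörensson 2006). Our algorithm certifies slack by multicommodity flows, as in (Leighton and Rao 1999; Arora, Ge, and Sinop 2013). Its analysis uses the random partitions of Calinescu, Karloff, and Rabani (2005) and the telescoping idea of Fakcharoenphol, Rao, and Talwar (2004).

## Preliminaries

Let $V$ be a set of $n\ge2$ players. We write $[k]=\{1,\dots,k\}$, $x(S)=\sum_{v\in S}x(v)$, and $\mathbf 1_S$ for the indicator vector of $S$. A coalition $S$ is *nontrivial* if $\emptyset\ne S\ne V$. The symbol $\log$ denotes the binary logarithm.

Let $f:2^V\to\mathbb R$ be submodular with $f(\emptyset)=f(V)=0$. On integer vectors, its Lovász extension is
$$\hat f(h)=\sum_{\theta\in\mathbb Z}f(\{v:h(v)\ge\theta\}),$$
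and it satisfies $\hat f(h+h')\le\hat f(h)+\hat f(h')$ (Lovász 1983).

### Cooperative Games

A *game* is a function $\nu:2^V\to\mathbb R$ with $\nu(\emptyset)=0$. A *value division* is a vector $x$ with $x(V)=\nu(V)$. The *slack* of $S$ is
$$\sigma_x(S)=x(S)-\nu(S).$$
The *core* is the polytope of divisions with $\sigma_x\ge0$. If $\nu$ is supermodular, then the core is nonempty (Shapley 1971), and $\sigma_x$ is submodular and vanishes on $\emptyset$ and $V$.

A *margin* is a nonnegative, nonzero function $g$ on the nontrivial coalitions. For a game with a nonempty core, let $\epsilon_g$ be the largest $\epsilon$ such that some core division satisfies $\sigma_x(S)\ge\epsilon g(S)$ for all nontrivial $S$. The divisions attaining $\epsilon_g$ form the *$g$-least core*. The margins $1$ and $|S|$ give the strong and weak least cores. We denote their optima by $\epsilon_{\rm s}$ and $\epsilon_{\rm w}$, which are the negatives of the least core values of Hatano and Yoshida.

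A core division $x$ is *$\rho$-competitive* for a class $\mathcal G$ if
$$\sigma_x(S)\ge \epsilon_g\,g(S)/\rho\qquad\text{for all }g\in\mathcal G\text{ and all nontrivial }S.$$

A *ranking* is a real function $\pi$ on the nontrivial coalitions. A margin $g$ *respects* $\pi$ if $\pi(S)\le\pi(S')$ implies $g(S)\le g(S')$. A *size margin* has the form $g(|S|)$, where we set $g(0)=0$. We call it *concave* if it is nondecreasing and concave on $\{0,\dots,n-1\}$. The *power margins* $|S|^\alpha$, $0\le\alpha\le1$, are concave.

## Divisions for Many Margins

In this section, we prove the general upper bounds and show that the main one needs supermodularity.

### Repairing a division

We first bound the value of a submodular function on a weighted threshold of sets. The bound depends only on the binary digits of the weights. Let $\operatorname{ones}(a)$ be the number of ones in the binary expansion of $a$.

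**Lemma 1.** *Let $f\ge0$ be submodular with $f(\emptyset)=f(V)=0$. Let $h=\sum_i a_i\mathbf 1_{S_i}$ with nonnegative integers $a_i$. Then, for every integer $\theta$,*
$$f(\{v:h(v)\ge\theta\})\le\sum_i\operatorname{ones}(a_i)\,f(S_i).$$

*Proof.* Write $h=\sum_{j=0}^{b-1}2^jh_j$, where $h_j$ is the sum of $\mathbf 1_{S_i}$ over those $i$ for which digit $j$ of $a_i$ is one. Define integer vectors by
$$r_0=-\theta\mathbf 1_V,\qquad r_{j+1}=\lfloor(r_j+h_j)/2\rfloor.$$
By induction, $r_b=\lfloor(h-\theta\mathbf 1_V)/2^b\rfloor$. Hence $h(v)\ge\theta$ if and only if $r_b(v)\ge0$.

The level sets of $r_{j+1}$ are the level sets of $r_j+h_j$ at even thresholds. Since $f\ge0$, we have
$$\hat f(r_{j+1})\le\hat f(r_j+h_j)\le\hat f(r_j)+\hat f(h_j).$$
As $\hat f(r_0)=0$, it follows that
$$f(\{r_b\ge0\})\le\hat f(r_b)\le\sum_j\hat f(h_j)\le\sum_i\operatorname{ones}(a_i)f(S_i).\qquad\square$$

The family of coalitions in the next theorem is arbitrary. In particular, the requirement that it imposes need not be supermodular or crossing supermodular.

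**Theorem 2.** *Let $\nu$ be supermodular, let $t>0$, and let $\mathcal F$ be a family of nontrivial coalitions. Suppose that some core division gives slack at least $t$ to every member of $\mathcal F$. Then, for every core division $z$, there is a core division $x$ such that*
$$\sigma_x(S)\ge(1-1/n)\,t\quad(S\in\mathcal F),\qquad|\sigma_x(S)-\sigma_z(S)|\le 4tn\log n\quad(S\subseteq V).$$

*Proof.* For $\tau\in[0,t]$, consider the following feasible program:
$$\begin{array}{lll}
\min&\|x-z\|_1\\
\text{s.t.}&\sigma_x(S)\ge\tau&S\in\mathcal F,\\
&\sigma_x(S)\ge0&S\notin\mathcal F\text{ nontrivial},\\
&x(V)=\nu(V).
\end{array}\tag{1}$$
Let $x$ be optimal, and put $V^+=\{v:x(v)>z(v)\}$ and $V^-=\{v:x(v)<z(v)\}$. The distance bounds below are trivial if $x=z$, so assume that both sets are nonempty. Every set $Z$ with $V^+\subseteq Z\subseteq V\setminus V^-$ satisfies
$$\tfrac12\|x-z\|_1=\sigma_x(Z)-\sigma_z(Z)\le\sigma_x(Z).\tag{2}$$

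By the optimality conditions, there are a real $\kappa$ and multipliers $\mu_S\ge0$, supported on tight constraints, such that
$$h=\kappa\mathbf 1_V+\sum_S\mu_S\mathbf 1_S$$
is a subgradient of the objective at $x$. In particular, $h=1$ on $V^+$ and $h=-1$ on $V^-$. By Carathéodory's theorem for cones, applied modulo $\mathbf 1_V$, we may assume that at most $n-1$ multipliers are nonzero.

We first take $\tau=t$ and derive a rough bound. For $u\in V^+$ and $v\in V^-$, we have $h(u)>h(v)$, so some tight set $S_{uv}$ contains $u$ but not $v$. Put $Z=\bigcup_{u\in V^+}\bigcap_{v\in V^-}S_{uv}$. For a nonnegative submodular function, the value of a union or an intersection is at most the sum of the values. Hence $\sigma_x(Z)\le|V^+||V^-|t\le n^2t/4$. Denoting this optimal solution by $x'$, we obtain from (2) that
$$\|x'-z\|_1\le n^2t/2.$$

Next, we take $\tau=(1-1/n)t$, and let $x,h,\mu,\kappa$ refer to this program. The rough bound controls the multipliers:
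$$\frac tn\sum_{S\in\mathcal F}\mu_S\le\sum_S\mu_S\big(\sigma_{x'}(S)-\sigma_x(S)\big)=\langle h,x'-x\rangle\le\|x'-z\|_1-\|x-z\|_1\le\frac{n^2t}2.$$
Put $a_S=\lfloor n\mu_S\rfloor$. For $S\in\mathcal F$, we have $a_S\le n^4/2$ and thus $\operatorname{ones}(a_S)\le4\log n$.

Each coordinate of $H=\sum_Sa_S\mathbf 1_S$ is at most the corresponding coordinate of $n(h-\kappa\mathbf 1_V)$, and falls short of it by less than $n$. Hence $H>-n\kappa$ on $V^+$ and $H<-n\kappa$ on $V^-$. We may therefore use $Z=\{v:H(v)>-n\kappa\}$ in (2). Tight sets in $\mathcal F$ have slack $\tau\le t$, and the other tight sets have slack zero. Lemma 1 now gives $\sigma_x(Z)\le4tn\log n$.

Finally, $x(V)=z(V)$ implies $|\sigma_x(S)-\sigma_z(S)|\le\frac12\|x-z\|_1$ for every $S$. $\square$

### Margins that respect a ranking

**Theorem 3.** *For every supermodular game and every ranking $\pi$, some division is $(\ln n+O(\log\log n))$-competitive for all margins that respect $\pi$. For every $n$, there are a supermodular game and a ranking for which no factor below $\sum_{j=1}^n1/j$ is possible.*

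*Proof.* Define
$$T(S)=\max_{y\in\text{core}}\ \min\{\sigma_y(S'):\pi(S')\ge\pi(S)\}.$$
If $g$ respects $\pi$, then a division in the $g$-least core shows that $\epsilon_gg(S)\le T(S)$. It therefore suffices to approximate $T$, and we may assume that $T$ is not identically zero.

For $0<t\le\max T$, let $\mathcal F_t=\{S:T(S)\ge t\}$. Consider a lowest-ranked member $S$ of $\mathcal F_t$. The division defining $T(S)$ gives slack at least $t$ to all of $\mathcal F_t$, so Theorem 2 applies to $(\mathcal F_t,t)$.

Put
$$K=4n\log n,\qquad Q=1+4K\ln n,\qquad \eta=1-\frac1n-\frac1{4\ln n}>0.$$
Fix an integer $m\ge1$ and let $\beta=Q^{1/m}$. A *level* is a number $\beta^j$, $j\in\mathbb Z$, in the interval $[T_{\min}/Q,\max T]$, where $T_{\min}$ is the least positive value of $T$. Split the levels into $m$ classes according to $j\bmod m$.

For each class, start from any core division and apply Theorem 2 at the levels of that class in decreasing order. Consecutive levels in a class differ by the factor $Q$. Hence all the steps after level $t$ together change each slack by at most $Kt/(Q-1)=t/(4\ln n)$. The final division of the class thus gives slack at least $\eta t$ to $\mathcal F_t$, for every level $t$ in the class.

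Let $x$ be the average of the $m$ final divisions, and suppose that $\beta^j\le T(S)<\beta^{j+1}$. The numbers $\beta^j,\dots,\beta^{j-m+1}$ are levels in distinct classes, and $S$ belongs to the family of each. Therefore
$$\sigma_x(S)\ge\frac\eta m\sum_{i=0}^{m-1}\beta^{j-i}\ge\frac{\eta(1-1/Q)}{m(\beta-1)}\,T(S).$$
As $m\to\infty$, we have $m(\beta-1)\to\ln Q$. By compactness of the core, some division achieves the factor
$$\frac{\ln Q}{\eta(1-1/Q)}=\ln n+O(\log\log n).$$

For the lower bound, let $V=[n]$, $\nu(V)=1$, and $\nu(S)=0$ otherwise. Rank $\{1\},\dots,\{n\}$ in decreasing order, above all other coalitions. The margin that is one on $\{1\},\dots,\{j\}$ and zero elsewhere has optimum $1/j$. A $\rho$-competitive division thus has $x(j)\ge1/(j\rho)$ for every $j$, and $x(V)=1$ gives the claim. $\square$

The ranking $\pi(S)=|S|$ covers all nondecreasing size margins. Other choices cover all nondecreasing functions of a weighted size, or of the value $\nu(S)$.

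### Power margins

For the margins between the strong and the weak one, a smaller factor suffices. This bound does not use supermodularity.

**Theorem 4.** *Every game with a nonempty core has a division that is $\mathrm e\lceil\sqrt{\ln n}\rceil$-competitive for all power margins.*

*Proof.* Let $\epsilon_\alpha$ be the optimum for $|S|^\alpha$. It is continuous in $\alpha$, and it is either always zero or always positive. We may assume the latter. For $k\in[n-1]$, let $\alpha_k\in[0,1]$ maximize $\epsilon_\alpha k^\alpha$, and let $T_k$ be the maximum.

For $k<k'$, multiplying the optimality inequalities for $k$ and $k'$ gives $(k'/k)^{\alpha_{k'}-\alpha_k}\ge1$, so $\alpha_k\le\alpha_{k'}$. The optimality of $\alpha_k$ also gives
$$\epsilon_{\alpha_k}(k')^{\alpha_k}\ge T_{k'}\exp\big(-(\alpha_{k'}-\alpha_k)\ln(k'/k)\big).\tag{3}$$

Put $L=\sqrt{\ln n}$ and $\psi(k)=L\alpha_k+(\ln k)/L\in[0,2L)$. Group the sizes by $\lfloor\psi(k)/2\rfloor$, which yields at most $\lceil L\rceil$ groups. For $k<k'$ in one group, the nonnegative numbers $L(\alpha_{k'}-\alpha_k)$ and $\ln(k'/k)/L$ have sum below $2$, so their product is at most $1$.

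For each group, take its least size $k$ and a division that is optimal for $\alpha_k$. By (3), this division gives slack at least $T_{k'}/\mathrm e$ to every coalition whose size $k'$ is in the group. The average of these divisions has the stated factor. $\square$

### Games that are not supermodular

Averaging one division per size is always $(n-1)$-competitive for all size margins. Without supermodularity, this order cannot be improved, even for nondecreasing margins.

**Theorem 5.** *There are $n$-player games with a nonempty core in which every division that is $\rho$-competitive for all nondecreasing size margins has $\rho=\Omega(n)$.*

*Proof.* Let $n\ge20$, $m=\lfloor n/10\rfloor-1$, and $M=n2^m$. Fix a set $D$ of $\lfloor n/2\rfloor$ players. Outside $D$, choose distinct players $a_j,b_j,d_j,u_j$ for $j\in[m]$, players $p_1,\dots,p_{m+3}$, and a player $o$. Write $\xi=x-M\mathbf 1_V$ and consider the equations
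$$\xi(p_i)=0,\qquad\xi(\{a_j,d_j\})=\xi(\{b_j,d_j\})=0,$$
$$\xi(\{d_j,u_j,a_{j-1},b_{j-1}\})=0,\qquad\xi(a_m)=2^m,$$
where $a_0$ and $b_0$ are omitted. Each has the form $\xi(E)=r$ with $|E|\le4$. For each of them, and also for $(E,r)=(\emptyset,0)$, set
$$\nu(D\cup E)=M|D\cup E|+r,\qquad\nu(V\setminus(D\cup E))=Mn-\nu(D\cup E).$$
For $S_j=D\cup\{u_j,p_1,\dots,p_{j+3}\}$, set $\nu(S_j)=M|S_j|$. Finally, set $\nu(V)=Mn$, and give all unlisted coalitions value zero.

Every core division satisfies $\xi(D)=0$ and all the equations. Hence $\xi(a_1)=\xi(u_1)$ and $\xi(a_j)=2\xi(a_{j-1})+\xi(u_j)$ for $j\ge2$, so
$$\sigma_x(S_j)=\xi(u_j)\ge0,\qquad\sum_j2^{-j}\xi(u_j)=1.\tag{4}$$
Conversely, all nonnegative values $\xi(u_j)$ with this weighted sum extend to a core division. Indeed, solve the equations, let $o$ balance the total, and set the remaining coordinates of $\xi$ to zero. Every player then receives at least $M-4m2^m\ge2^m$, so every unlisted nontrivial coalition has slack at least $2^m$.

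Let $g_j$ be one on sizes at least $|S_j|$ and zero on smaller sizes. The only listed nontrivial coalitions of these sizes are $S_j,\dots,S_m$. Taking $\xi(u_j)=\dots=\xi(u_m)$ and $\xi(u_i)=0$ for $i<j$ shows that $\epsilon_{g_j}\ge2^{j-1}$. A $\rho$-competitive division thus has $\xi(u_j)\ge2^{j-1}/\rho$ for all $j$, and (4) gives $\rho\ge m/2$. $\square$

## Induced Subgraph Game

Let $G=(V,E,w)$ be a hypergraph with positive weights. In its *induced subgraph game*, $\nu(S)$ is the total weight of the hyperedges contained in $S$. This game is supermodular. In this section, we prove the remaining lower bounds and then give our algorithm.

### Definitions

A set *cuts* a hyperedge if it contains some but not all of its vertices. For a family $\mathcal A$ of disjoint nontrivial sets, let $c(\mathcal A)$ be the weight of the hyperedges cut by at least one member. We write $c(S)$ for $c(\{S\})$. The slacks of the members of $\mathcal A$ and of $V\setminus\bigcup\mathcal A$ sum to $c(\mathcal A)$. Hence every core division satisfies
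$$\sum_{A\in\mathcal A}\sigma_x(A)\le c(\mathcal A).\tag{5}$$

Given a partition of $V$ into at least two *blocks*, the *block game* has a hyperedge $A$ of weight $|A|$ for each block $A$, and the hyperedge $V$ of weight one.

### Lower bounds

**Lemma 6.** *In a block game, every concave margin $g$ has $\epsilon_g=1/N_g$, where $N_g$ is the sum of $g(|A|)$ over all blocks $A$. A division that is $\rho$-competitive for a class $\mathcal G$ of concave margins satisfies*
$$\rho\ge\sum_A\ \sup_{g\in\mathcal G}\frac{g(|A|)}{N_g}.\tag{6}$$

*Proof.* The slacks of the blocks sum to one, so $\epsilon_g\le1/N_g$. For the converse, give each vertex one unit, and distribute a further $g(|A|)/N_g$ inside each block $A$. Since $g$ is subadditive, a nontrivial union $S$ of blocks has slack at least $g(|S|)/N_g$. Any other nontrivial $S$ has slack at least one, and $g(|S|)\le\sum_Ag(|S\cap A|)\le N_g$. Summing the competitiveness condition over the blocks gives (6). $\square$

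The right-hand side of (6) is the Shtarkov sum from universal coding (Shtarkov 1987).

The lemma shows how far apart the strong and weak least cores can be. With $n/2$ singletons and one block of size $n/2$, the strong least core gives the large block slack $1/(n/2+1)$, whereas the weak least core gives it $1/2$. With blocks of sizes $1$ and $n-1$, the weak least core gives the singleton $1/n$, whereas the strong least core gives it $1/2$.

**Theorem 7.** *In the worst case over $n$-player induced subgraph games, the best factor is $2-o(1)$ for the strong and weak margins, $\Theta(\sqrt{\log n})$ for the power margins, and $\Theta(\log n)$ for the concave margins.*

*Proof.* The upper bounds follow from averaging two divisions, Theorem 4, and Theorem 3, respectively.

For the first lower bound, take $k=\lfloor\sqrt n\rfloor$ singletons and one block of size $n-k$. Then (6) gives $\rho\ge k/(k+1)+(n-k)/n$.

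For the other two, we use $n_j$ blocks of size $k_j$ and a margin $g_j$ for each $j=0,\dots,m$:

- For power margins, let $k_j=2^{2mj}$, $n_j=2^{m^2-j^2}$, and $g_i(k)=k^{i/m}$. Then $n_jg_i(k_j)=2^{m^2+i^2-(i-j)^2}$.
- For concave margins, let $k_j=4^j$, $n_j=2^{m-j}$, and $g_i(k)=\min\{k,k_i\}$. Then $n_jg_i(k_j)=2^{m+i-|i-j|}$.

In both cases, the blocks of size $k_i$ contribute at least one third of $N_{g_i}$. Hence $\rho\ge(m+1)/3$. The total number $n'$ of players is less than $2k_m$.

For a given large $n$, choose the largest $m$ with $2k_m\le n$. Multiply all the $k_j$ by $\lfloor n/n'\rfloor$, and add the remaining players to the largest block. Scaling preserves the fractions above, and the addition at most triples one term. Thus $\rho\ge(m+1)/9$, where $m=\Theta(\sqrt{\log n})$ and $m=\Theta(\log n)$, respectively. $\square$

Monotonicity of the margins is essential. Take one block of each size $m,\dots,2m-1$. A coalition of one of these sizes is either a block or cuts a block, so the indicator margin of each such size has optimum one. Competitiveness for all size margins then requires $\rho\ge m=\Omega(\sqrt n)$.

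For graphs, the factors are constant.

**Theorem 8.** *The induced subgraph game of a graph has a division that is $2$-competitive for all margins, and one that is $3/2$-competitive for the strong and weak margins. The constant $3/2$ is best possible.*

*Proof.* Let $z$ split every edge equally, so that $\sigma_z(S)=c(S)/2$. Every core division $y$ satisfies $\sigma_y(S)+\sigma_y(V\setminus S)=c(S)$. This proves the first claim and shows that $\epsilon_{\rm s}\le c(S)/2$ for every nontrivial $S$.

Take $y$ in the weak least core and put $x=(2z+y)/3$. Then $\sigma_x(S)=(c(S)+\sigma_y(S))/3$, which is at least both $\frac23\epsilon_{\rm s}$ and $\frac23\sigma_y(S)$.

In a star with unit weights, giving $1/2$ or $1/n$ to each leaf shows that $\epsilon_{\rm s}\ge1/2$ and $\epsilon_{\rm w}\ge1/n$. The slacks of a leaf and its complement sum to one, so $\rho\ge1/2+(n-1)/n$. $\square$

### Algorithm for concave margins

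We now match the logarithmic lower bound of Theorem 7 in polynomial time. We use one multicommodity flow for each of $O(\log n)$ sizes. Rounding each flow separately and averaging would lose two logarithmic factors. We show that, at suitably chosen sizes, the rounding losses sum to $O(\log n)$.

We may assume that $G$ is connected, since otherwise $\epsilon_g=0$ for every concave margin. Let $\gamma_s$ be the optimum for the margin $\min\{|S|,s\}$. A concave margin satisfies $g(j)\ge g(k)\min\{j,s\}/s$ whenever $k\le s$. Hence
$$\epsilon_g\,g(k)\le s\gamma_s\qquad(k\le s).\tag{7}$$

A *path* moves between vertices by steps inside hyperedges. For a power of two $s\le n$, let $\phi_s$ be the largest $\phi$ for which there is a flow along paths with the following properties:

- Every vertex sends $\phi$ units in total, and at most $\phi/s$ units to any one vertex, itself included.
- The total flow on the steps inside each hyperedge $e$ is at most $w(e)$.

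We have $\phi_1=\infty$. For $s\ge2$, the value $\phi_s$ is positive, finite, and nonincreasing in $s$. It is computed by a multicommodity flow LP of polynomial size.

An optimal flow defines a core division $x^s$ as follows. For each unit of flow that steps from $a$ to $b$ inside $e$, the hyperedge $e$ pays half a unit to each of $a$ and $b$. It pays its remaining weight to any of its vertices. If $|S|\le s/2$, then every vertex of $S$ sends at least $\phi_s/2$ units out of $S$. Each such path has a step that leaves $S$, so
$$\sigma_{x^s}(S)\ge|S|\phi_s/4\qquad(|S|\le s/2).\tag{8}$$

To compare $\phi_s$ with $\gamma_s$, we use the following result. Here $B(v,r)$ denotes a closed ball.

**Lemma 9** (Mendel and Naor 2007, Lemma 3.1)**.** *For every finite metric space and every $\Delta>0$, there is a random partition into parts of diameter at most $\Delta$ such that, for every point $v$ and every $0<t\le\Delta/8$, the ball $B(v,t)$ lies in one part with probability at least*
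$$\big(|B(v,\Delta/8)|\,/\,|B(v,\Delta)|\big)^{16t/\Delta}.$$

**Lemma 10.** *Let $1\le s'<s\le n$ be powers of two with $\phi_{s'}\ge32\phi_s$. Then $\gamma_s\le82\,\phi_s\,(1+\log(s/s'))$.*

*Proof.* Assign lengths $\ell(e)\ge0$ to the hyperedges and consider shortest-path distances. Let $R_k(v)$ be the least radius with $|B(v,R_k(v))|\ge k$, and put $X_k=\sum_vR_k(v)$. Each $R_k$ is $1$-Lipschitz. We first claim that, for $1\le r<s$,
$$\gamma_s(X_s-8X_r)\le\big(17+34\ln(s/r)\big)\sum_ew(e)\ell(e).\tag{9}$$

By continuity, we may assume that all lengths are positive. For $\Delta>0$, let
$$V_\Delta=\{v:8R_r(v)\le\Delta<R_s(v)\}.$$
Let $\mathcal A_\Delta$ consist of the nonempty intersections of $V_\Delta$ with the parts given by Lemma 9. Each member has fewer than $s$ vertices. By (5),
$$\gamma_s|V_\Delta|\le\mathbb E[c(\mathcal A_\Delta)].\tag{10}$$

Fix a hyperedge $e$ and a vertex $a\in e$. A member of $\mathcal A_\Delta$ can cut $e$ only in the following three cases.

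1. The set $V_\Delta$ cuts $e$. By the Lipschitz property, such $\Delta$ have total measure at most $9\ell(e)$.
2. We have $\Delta<8\ell(e)$. Such $\Delta$ have measure $8\ell(e)$.
3. We have $e\subseteq V_\Delta$ and $\Delta\ge8\ell(e)$, and the random partition splits $B(a,\ell(e))$.

Let $h(\Delta)$ be $\ln|B(a,\Delta)|$ truncated to the interval $[\ln r,\ln s]$. In the third case, $r\le|B(a,\Delta/8)|\le|B(a,\Delta)|<s$. By Lemma 9, its probability is thus at most $16\ell(e)(h(\Delta)-h(\Delta/8))/\Delta$. Since $h$ is a nondecreasing step function,
$$\int_0^\infty\frac{h(\Delta)-h(\Delta/8)}{\Delta}\,d\Delta\le\ln8\cdot\ln(s/r).$$
Moreover, $\int_0^\infty|V_\Delta|\,d\Delta\ge X_s-8X_r$ and $16\ln8<34$. Integrating (10) proves (9).

By LP duality, $1/\phi_k$ is the maximum, over all $\ell\ge0$ with $\sum_ew(e)\ell(e)=1$, of
$$Y_k=\sum_v\frac1k\sum_{j=1}^kR_j(v).$$
Indeed, the cheapest way for $v$ to send one unit is to split it equally among its $k$ nearest vertices. Choose $\ell$ optimal for $k=s$, so that $X_s\ge Y_s=1/\phi_s$, and put $r=\max\{1,s'/2\}$. If $s'=1$, then $X_r=0$. Otherwise,
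$$X_r\le2Y_{s'}\le2/\phi_{s'}\le1/(16\phi_s).$$
In both cases, (9) gives $\gamma_s\le2\phi_s(17+34\ln(2s/s'))$, which implies the stated bound. $\square$

**Algorithm 1**

*Input:* A connected hypergraph with rational weights.
*Output:* A core division.

1. Compute $\phi_s$ and $x^s$ for all powers of two $2\le s\le n$.
2. Let $s_0$ be the largest power of two not exceeding $n$.
3. While $s_i>1$, let $s_{i+1}$ be the largest power of two $s$ with $\phi_s\ge32\phi_{s_i}$. Let $s_q=1$ be the last term, and put $s_{q+1}=1$.
4. Put $a_i=1+\log(s_i/s_{i+2})$ for $0\le i<q$.
5. Compute a division $y$ in the weak least core (Hatano and Yoshida 2017, Theorem 7).
6. Return $x=\frac12y+\frac12\big(\sum_ia_ix^{s_i}\big)/\big(\sum_ia_i\big)$.

**Theorem 11.** *Algorithm 1 runs in polynomial time, and its output is $O(\log n)$-competitive for all concave margins.*

*Proof.* The algorithm solves $O(\log n)$ flow LPs and one weak least core problem. Since $q\le\log n$ and the logarithms telescope, we have $\sum_ia_i\le3\log n$.

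Let $g$ be concave and let $|S|=k$. If $k>n/4$, then $\gamma_n=\epsilon_{\rm w}$ and (7) give
$$\sigma_x(S)\ge k\gamma_n/2\ge\epsilon_gg(k)/8.$$

Otherwise, let $s$ be the power of two in $[2k,4k)$, and choose $i$ with $s_{i+1}<s\le s_i$. By construction, $\phi_s<32\phi_{s_i}\le\phi_{s_{i+1}}$. Hence $\phi_{s_{i+2}}\ge32\phi_s$, including when $s_{i+2}=1$. By (7) and Lemma 10,
$$\epsilon_gg(k)\le4k\gamma_s=O(k\,a_i\,\phi_{s_i}).$$
On the other hand, (8) gives $\sigma_x(S)\ge k\,a_i\,\phi_{s_i}/(24\log n)$. $\square$

## Airport Game

In the airport game, $V=[n]$ and $\nu(S)=-\max_{i\in S}c_i$ for nonempty $S$, where $0\le c_1\le\dots\le c_n$. We give a closed formula for a competitive division.

**Theorem 12.** *Let $\theta=\frac23\min_{k\in[n-1]}c_k/k$. The division*
$$x(i)=-\theta\quad(i<n),\qquad x(n)=-c_n+(n-1)\theta$$
*is $3/2$-competitive for all nondecreasing size margins. The constant is best possible, even for the strong and weak margins alone.*

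*Proof.* For every division $y$ and every $k<n$,
$$\sigma_y([k])+\sum_{i\in[k]}\sigma_y(V\setminus\{i\})=c_k.\tag{11}$$
Hence $\epsilon_g\big(g(k)+k\,g(n-1)\big)\le c_k$. For nondecreasing $g$, this implies $\epsilon_gg(k)\le c_k/2$ and $\epsilon_gg(n-1)\le3\theta/2$.

Let $S$ be nontrivial and of size $k$. If $n\in S$, then $\sigma_x(S)=\theta(n-k)\ge\theta$. If $n\notin S$, then $\sigma_x(S)\ge c_k-k\theta\ge c_k/3$. In both cases, $\sigma_x(S)\ge\frac23\epsilon_gg(k)$.

For the lower bound, take $c_1=1$ and $c_2=\dots=c_n=n$. Hatano and Yoshida (2017, Theorems 8 and 10) show that $\epsilon_{\rm s}=\min_{k<n}c_k/(k+1)$ and $\epsilon_{\rm w}=\min_{k<n}c_k/(kn)$. Here these equal $1/2$ and $1/n$. Equation (11) with $k=1$ then gives $\rho\ge3/2-1/n$. $\square$

## Conclusion

We showed that a supermodular game has a single division that is within a factor $\ln n+O(\log\log n)$ of optimal for all margins respecting a given ranking, and that the leading constant is tight. We also determined the worst-case order of the factor for power margins and for nondecreasing size margins. For concave margins of induced subgraph games, we attained the optimal order in polynomial time.

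Two questions remain open. For size margins that need not be monotone, our bounds for supermodular games are $\Omega(\sqrt n)$ and $n-1$. For power margins of induced subgraph games, we do not know whether the factor $O(\sqrt{\log n})$ can be attained in polynomial time.
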